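# Branching Hallucinations for Minimax-Optimal Model-Based Reinforcement Learning Against an Uncontrolled Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust reinforcement learning (RL) agent that trains on a real system rarely gets to choose its opponent. We study unknown nonlinear dynamics in a reproducing kernel Hilbert space (RKHS). An adversary who knows the dynamics and sees all the data picks the initial states and the disturbances. For general kernels, existing regret bounds over $T$ episodes grow at least like $\gamma\sqrt T$, where $\gamma$ is the information gain. We propose *Branching Hallucinated RL* (`BH-RL`) and prove that its regret is $\tilde O(\gamma^{3/4}\sqrt T)$. The bound is polynomial in the horizon and logarithmic in the number of agent actions. It depends on the state space and the adversary's action set only through $\gamma$. The exponent $3/4$ is optimal, even with two actions. For $d$ parameters and $A$ actions, with $d\le A\le 2^d$, the minimax regret is $\tilde\Theta(d^{3/4}(\log A)^{1/4}\sqrt T)$ at any fixed horizon.

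## 1. Introduction

Consider a delivery drone that learns its aerodynamics in service. It can measure the wind, but it cannot order a particular gust or decide where its next flight begins. We would like it to do nearly as well as a drone that knew its aerodynamics and planned for the worst weather.

Curi, Bogunovic and Krause (2021) introduced `RH-UCRL`, a provably robust model-based algorithm for nonlinear systems of this kind. Their learner must operate the adversary during training, which they describe as crucial, and their regret bound is exponential in the horizon. Other analyses remove one restriction or the other, but they keep the same statistical device: one model with confidence intervals that always hold. On adaptively collected data, the standard intervals are about $\sqrt\gamma$ posterior standard deviations wide. This leads to regret $\gamma\sqrt T$, whereas the usual lower bound for small action sets is $\sqrt{\gamma T}$.

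We show that neither is the right rate against a real adversary. `BH-RL` uses intervals of width only $\kappa\approx\gamma^{1/4}$, which are sometimes wrong. If a violation were pointed out, correcting it would reduce the model's squared error by $\kappa^2$, out of a total budget of about $\gamma$. So about $\gamma/\kappa^2$ corrections suffice. The algorithm *hallucinates* every possible correction as a branch of an ensemble and lets the data choose among the branches. Exploration bonuses then cost $\kappa\sqrt{\gamma T}$, and finding the right branch costs $\gamma\sqrt T/\kappa$.

The main obstacle is that even the right branch differs from the true model. Standard analyses amplify such misspecification by $\sqrt\gamma$ (Lattimore et al., 2020), which would erase the gain. We cancel it exactly by pulling every member of the ensemble toward the ensemble mean.

**Main contributions.** Our main result is the $\tilde O(\gamma^{3/4}\sqrt T)$ bound for every kernel and every adaptive, closed-loop adversary (Theorem 1). To our knowledge, it is the first bound sublinear in $\gamma$ for general kernels in this protocol, even with a single player. We prove a matching lower bound (Theorem 2). We also extend the upper bound to continuous actions, simultaneous moves and linear mixture games.

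## 2. Related Work

**Robust RL.** Curi et al. (2021) learn by self-play. Xie et al. (2020) and Jin et al. (2022) also study an uncontrolled opponent, under linear and general value function approximation. In linear models, their bounds are at least linear in the dimension. For linear mixture models, Zhou et al. (2021) and Chen et al. (2022) obtain the rate $d\sqrt T$. Their matching lower bounds use exponentially many actions.

**Provable Model-Based RL.** Hallucinated control is due to Curi et al. (2020). The closest result to ours is by Kakade et al. (2020). They treat one player, RKHS dynamics, Gaussian noise and changing costs, with regret polynomial in the horizon and linear in $\gamma$. Flynn et al. (2026) analyze posterior sampling with Gaussian process dynamics. Vakili (2024) asks for order-optimal regret in the related model of kernel transition densities. For Matérn and Sobolev kernels, additional structure gives better rates (Whitehouse et al., 2023; Maran et al., 2024; Hu and Simchi-Levi, 2026). Our optimality claim concerns the worst case over kernels.

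**Adaptively Chosen Data.** If contexts are fixed in advance, linear and kernel bandits with few actions have regret $\tilde O(\sqrt{\gamma T})$ (Chu et al., 2011; Valko et al., 2013). Lattimore (2023) shows that adaptive designs force wider confidence intervals.

We also recall a 2026 preprint, we believe by T. Jin, on linear contextual bandits with adaptive action sets. As we remember it, it reports the rates $A^{1/4}\sqrt{dT}$ and $(d\log A)^{1/4}\sqrt{dT}$. We cannot supply a verified citation. We claim no priority for these one-step rates, and we prove Theorem 2 from scratch. Bandit results do not give Theorem 1: returns are nonlinear in the dynamics, and the adversary's replies to unplayed policies are never seen.

**Techniques.** We borrow the following ideas.

- Weighting models by their optimism, and the decoupling argument, come from Zhang (2022) and Agarwal and Zhang (2022).
- Enumerating the mistakes of an online learner as experts comes from Ben-David et al. (2009).
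- Using the noise to smooth value functions follows Kakade et al. (2020).
- Down-weighting uncertain samples follows He et al. (2022).

## 3. Problem Statement

Let $\mathcal S$ be the state space, $\mathcal A$ a set of $A\ge2$ agent actions, and $\bar{\mathcal A}$ the adversary's action set. Write $z=(s,a,\bar a)$. The system evolves as

$$y_h=f(z_h)+\omega_h\in\mathbb R^p,\qquad s_{h+1}=\Psi(z_h,y_h),\qquad h=1,\dots,H.$$

The function $f$ is unknown. The map $\Psi$ and the reward $r(z)\in[0,1]$ are known. Taking $\Psi(z,y)=y$ gives the system of Curi et al. (2021). Other choices allow known nominal dynamics, saturation and noiseless coordinates.

**Assumption 1 (Noise).** The noise vectors are i.i.d. with a known law. For some $\ell\ge1$ and all $u\in\mathbb R^p$,

$$\mathbb E e^{\langle u,\omega\rangle}\le e^{\|u\|^2/2},\qquad \mathrm{TV}(\omega,\omega+u)\le \ell\|u\|.$$

Standard Gaussian noise satisfies this with $\ell=1$.

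**Learning protocol.** In episode $t=1,\dots,T$, the adversary picks $s_{t,1}$. At each step the agent picks $a_{t,h}$, the adversary replies with $\bar a_{t,h}$, and the agent observes $\bar a_{t,h}$ and $y_{t,h}$. The adversary knows $f$ and the entire past, including all random draws the agent has made so far.

**Statistical model.** We describe the RKHS through its feature map.

**Assumption 2 (RKHS dynamics).** There are a Hilbert space $\mathcal H$ and known operators $\Phi(z):\mathbb R^p\to\mathcal H$ of norm at most one such that $f(z)=\Phi(z)^*\theta$. The unknown $\theta$ lies in $\Theta=\{\vartheta:\|\vartheta\|\le B\}$, where $B\ge1$.

Let $\phi_1(z),\dots,\phi_p(z)$ be the columns of $\Phi(z)$. With $N=TH$, the information gain is

$$\gamma=\sup_{z_1,\dots,z_N}\log\det\Big(I+\sum_{n=1}^N\Phi(z_n)\Phi(z_n)^*\Big).$$

If $\dim\mathcal H=d$, then $\gamma\le d\log(1+N)$.

**Performance metric.** For $\vartheta\in\Theta$, define

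$$P_\vartheta V(z)=\mathbb E\,V\big(\Psi(z,\Phi(z)^*\vartheta+\omega)\big).$$

The robust values are given by $V^\star_{H+1}=0$ and

$$Q_h^\star=r+P_\theta V^\star_{h+1},\qquad V_h^\star(s)=\max_a\min_{\bar a}Q_h^\star(s,a,\bar a).$$

Let $\pi^\star$ be a maximizing policy. We assume throughout that minima over $\bar a$ are attained measurably. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(V_1^\star(s_{t,1})-\sum_{h=1}^H r(z_{t,h})\Big).$$

If the adversary fixes the initial state and best-responds to every policy, this is the expected robust regret of Curi et al. (2021), with unrestricted policy classes.

## 4. The Branching Hallucinated RL Algorithm (`BH-RL`)

The algorithm uses the following constants:

$$G=\ell H,\qquad L=1+\log\big(2pHA^H(T+1)\big),\qquad \alpha=\frac1{128B^2H},\qquad D=\frac L\alpha,\qquad \Gamma=\gamma+4D,$$

$$\kappa=(D\Gamma)^{1/4},\qquad \rho=\frac L{\kappa^2},\qquad \eta=\frac{\alpha}{2\rho},\qquad \epsilon^2=\frac1{24\eta H},\qquad \lambda=\frac{\sqrt{\alpha\rho}}{G\sqrt N}.$$

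They satisfy

$$\rho=\alpha\sqrt{D/\Gamma}\le\alpha/2,\qquad \eta\ge1,\qquad \rho\Gamma\ge1,\qquad \lambda H\le 1/4.\tag{1}$$

### 4.1 Optimistic Policy Evaluation

All models share a precision operator $\Lambda_t$. Write $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$, and let $\mathrm{Proj}_t$ be the projection onto $\Theta$ in the norm $\|\cdot\|_{\Lambda_t}$. The epistemic uncertainty is

$$\sigma_t(z)^2=\sum_{i=1}^p\|\phi_i(z)\|^2_{\Lambda_t^{-1}}.$$

In episode $t$, a model $\vartheta$ has optimistic values $V^\vartheta_{H+1}=0$ and

$$Q_h^\vartheta=\min\big\{H,\ r+G\kappa\sigma_t+P_\vartheta V_{h+1}^\vartheta\big\},\qquad V_h^\vartheta(s)=\max_a\min_{\bar a}Q_h^\vartheta(s,a,\bar a).\tag{2}$$

Let $\pi_h^\vartheta(s)$ be a maximizing action and $\bar\pi_h^\vartheta(s,a)$ a minimizing reply to $a$.

### 4.2 The `BH-RL` Algorithm

`BH-RL` keeps a finite ensemble of models whose weights sum to one. Members that happen to coincide are kept separate. Initially the only member is $0$, and $\Lambda_1=I$. Episode $t$ has four steps.

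**1. Branch.** Observe $s_{t,1}$ and draw a fictitious noise sequence $\tilde\omega_1,\dots,\tilde\omega_H$. For each member $\vartheta$ and each action sequence $\mathbf a\in\mathcal A^H$, simulate model $\vartheta$ from $s_{t,1}$ with actions $\mathbf a$, replies $\bar\pi^\vartheta$ and noise $\tilde\omega$. Call the visited points $z_h(\mathbf a)$. For each choice of $\mathbf a$, $h$, $i$ and sign, create the child

$$\mathrm{Proj}_t\Big(\vartheta\pm\kappa\,\frac{\Lambda_t^{-1}\phi}{\|\phi\|_{\Lambda_t^{-1}}}\Big),\qquad \phi=\phi_i(z_h(\mathbf a)).\tag{3}$$

If $\phi=0$, the child is a copy of $\vartheta$. The parent keeps a fraction $T/(T+1)$ of its weight, and its $2pHA^H$ children share the rest equally. Let $\nu_t$ be the resulting distribution and $\bar\vartheta_t$ its mean.

**2. Act.** Draw $\vartheta_t\sim\nu_t$ and play $\pi^{\vartheta_t}$. With $w_{t,h}=\min\{1,\epsilon/\sigma_t(z_{t,h})\}$, set

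$$X_t=\big[w_{t,h}\Phi(z_{t,h})\big]_{h\le H}:\mathbb R^{pH}\to\mathcal H,\qquad Y_t=(w_{t,h}y_{t,h})_{h\le H},\qquad \Lambda_{t+1}=\Lambda_t+X_tX_t^*.$$

**3. Reweight.** Multiply the weight of each member $\vartheta$ by

$$\exp\Big(\lambda V_1^\vartheta(s_{t,1})-\frac\alpha2\|Y_t-X_t^*\vartheta\|^2\Big),$$

and normalize.

**4. Move.** Let $c_t(\vartheta)=X_t^*(\vartheta-\bar\vartheta_t)$. Replace each member $\vartheta$ by

$$\mathrm{Proj}_{t+1}\Big(\vartheta+\Lambda_t^{-1}X_t\big(Y_t-X_t^*\vartheta-\eta\,c_t(\vartheta)\big)\Big).\tag{4}$$

The residual $Y_t-X_t^*\vartheta$ fits the data. The term $-\eta c_t(\vartheta)$ pulls the member toward the ensemble mean.

### 4.3 Theoretical Analysis

The proofs are in the supplementary material.

**General results.**

**Theorem 1.** *Under Assumptions 1 and 2, against every adversary, `BH-RL` satisfies*

$$R_T\le 20\,\ell H^{3/2}\,(\gamma+4D)^{3/4}D^{1/4}\sqrt T,$$

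*where $D=O\big(B^2H(H\log A+\log (pT))\big)$.*

For $\gamma\ge D$, the bound is $\tilde O\big(\ell H^2\sqrt B\,(\log A)^{1/4}\gamma^{3/4}\sqrt T\big)$. It needs no Lipschitz or stability condition on the dynamics.

**Theorem 2.** *Let $m\ge1$, $K\ge2$, $d\ge10^5mK$ and $T\ge3d^2$ be integers. There is a system with $\mathcal H=\mathbb R^d$, $p=B=1$, standard Gaussian noise, $H=2$ and $A=K^m$ with the following property. For every algorithm, some $\theta\in\Theta$ and some adversary force*

$$R_T\ge10^{-5}K^{1/4}\sqrt{mdT}.$$

**Corollary 1.** *Consider all systems with $\dim\mathcal H=d\ge2\cdot10^5$, $p=B=1$ and standard Gaussian noise, and let $T\ge3d^2$. Up to factors polylogarithmic in $d$ and $T$, the minimax regret is*

1. *$d^{3/4}(\log A)^{1/4}\sqrt T$, for any fixed $H\ge2$ and $d\le A\le2^d$;*
2. *$d^{3/4}\sqrt T$, for $A=2$ and $H=\lceil\log_2d\rceil$.*

**Gaussian Process Models.** Suppose each coordinate $f_i$ lies in the RKHS $\mathcal H_k$ of a kernel with $k(z,z)\le1$. Then Assumption 2 holds with $\mathcal H=\mathcal H_k^p$ and any $B\ge1$ such that $B^2\ge\sum_i\|f_i\|_k^2$. In this case $\gamma$ is $2p$ times the usual maximum information gain of $k$ on $N$ points.

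## 5. Robust RL Applications

### 5.1 Continuous Actions

**Corollary 2.** *Let $\Psi(z,y)=y$ and let $\mathcal A\subseteq[0,1]^q$ be compact. Suppose $f$ and $r$ are Lipschitz in $a$. Then `BH-RL`, run on a net of $\mathcal A$, has regret*

$$\tilde O\big(\ell H^2\sqrt B\,q^{1/4}\gamma^{3/4}\sqrt T+\ell H^{7/2}B^2q\sqrt T\big).$$

*The Lipschitz constants enter only logarithmically.*

This covers adversarial-robust RL. It also covers action-robust RL, in which a known convex combination of the two players' actions is executed.

### 5.2 Simultaneous Moves

If the adversary cannot see the current action, randomization can raise the robust value.

**Corollary 3.** *Let $\bar{\mathcal A}$ be finite and let the players move simultaneously. Replace each $\max\min$ by the mixed value of the matrix game, both in $V^\star$ and in (2). Then the bound of Theorem 1 still holds.*

### 5.3 Linear Mixture Games

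Suppose the set $\mathcal Z$ of triples $z$ is finite, and $\mathbb P(s'\mid z)=\langle\varphi(s'\mid z),\theta\rangle$ for known $\varphi$ and unknown $\theta\in\Theta\subset\mathbb R^d$. As usual, assume $\|\sum_{s'}\varphi(s'\mid z)V(s')\|\le1$ whenever $0\le V\le1$.

**Corollary 4.** *A variant of `BH-RL` attains the bound of Theorem 1 with $\ell=1$, $\gamma=d\log(1+N)$ and $D=O(B^2H\log(HT|\mathcal Z|))$.*

## 6. Conclusion

Model-based RL against an adaptive adversary has regret of order $\gamma^{3/4}\sqrt T$, and this is optimal in the worst case over kernels. The result is statistical: the ensemble is exponentially large, and we do not give an efficient implementation. The bounds hold in expectation, and we do not claim that their dependence on $H$ and $B$ is optimal. The lower bound uses the adversary's choice of initial states. Whether $3/4$ remains optimal when the initial state is fixed is left open.

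---

# Supplementary Material

## A. Relevant Definitions and Results

By Assumption 1, every function $0\le V\le H$ satisfies

$$|P_\vartheta V(z)-P_\theta V(z)|\le G\,\|\Phi(z)^*(\vartheta-\theta)\|.\tag{5}$$

A *weighted feature* is an operator $w\Phi(z)$ with $w\in[0,1]$. The first lemma is the standard elliptical potential bound (cf. Abbasi-Yadkori et al., 2011).

**Lemma 1.** *Let $S_1=I$ and $S_{n+1}=S_n+W_nW_n^*$. Suppose each $W_n$ is a concatenation of weighted features, with at most $N$ features in total. If $W_n^*S_n^{-1}W_n\preceq I$ for all $n$, then $\sum_n\mathrm{tr}(W_n^*S_n^{-1}W_n)\le2\gamma$.*

*Proof.* Since $x\le2\log(1+x)$ on $[0,1]$, the $n$-th trace is at most $2\log\det(I+W_n^*S_n^{-1}W_n)=2\log(\det S_{n+1}/\det S_n)$. The sum telescopes, and weights at most one cannot increase the final determinant. ∎

Define

$$\tau_t=\mathrm{tr}(X_t^*\Lambda_t^{-1}X_t)=\sum_hw_{t,h}^2\sigma_t(z_{t,h})^2.$$

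The choice of weights and Lemma 1 give

$$\tau_t\le H\epsilon^2=\frac1{24\eta},\qquad \sum_t\tau_t\le2\gamma.\tag{6}$$

**Lemma 2 (Decoupling).** *Let $x\in\mathcal H$ and a weighted feature $W$ have any joint law, with $\|x\|\le2B$. Let $x'$ be a copy of $x$ independent of $W$. Then*

$$\mathbb E\|W^*x\|\le\sqrt{2\gamma\big(4B^2/N+\mathbb E\|W^*x'\|^2\big)}.$$

*Proof.* Take $N$ independent copies $(x_n,W_n)$ and form $S_n$ as in Lemma 1, which applies because $\|W_n\|\le1$. We have

$$\|W_n^*x_n\|\le\|x_n\|_{S_n}\,\mathrm{tr}(W_n^*S_n^{-1}W_n)^{1/2},\qquad \mathbb E\|x_n\|_{S_n}^2\le4B^2+N\,\mathbb E\|W^*x'\|^2.$$

Sum over $n$, apply Cauchy–Schwarz and Lemma 1, and divide by $N$. ∎

Let $\mathbb E_t$ denote expectation given everything up to the end of step 1 of episode $t$. Set

$$\Omega_t=Y_t-X_t^*\theta=(w_{t,h}\omega_{t,h})_{h\le H}.$$

**Lemma 3.** *For any bounded $x\in\mathcal H$ determined by the end of step 1,*

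$$\mathbb E_t\langle X_t^*x,\Omega_t\rangle=0,\qquad \mathbb E_t\,e^{\langle X_t^*x,\Omega_t\rangle-\frac12\|X_t^*x\|^2}\le1.$$

*Moreover, $\mathbb E_t\|X_t\Omega_t\|^2_{\Lambda_t^{-1}}\le\mathbb E_t\tau_t$.*

*Proof.* Both $z_{t,h}$ and $w_{t,h}\le1$ are determined before $\omega_{t,h}$ is drawn. By Assumption 1, the noise is centered and has covariance at most $I$. The first two claims follow by conditioning one step at a time. For the third, the summands $w_{t,h}^2\Phi(z_{t,h})\omega_{t,h}$ of $X_t\Omega_t$ are martingale differences, so the cross terms vanish. ∎

## B. Proof of Theorem 1

We follow one line of descent in the ensemble. It is chosen using $\theta$ and is unknown to the algorithm.

Let $\vartheta_t^-$ be its member at the start of episode $t$, with $\vartheta_1^-=0$. Call a point $z$ *bad* if, for some $i$,

$$|\langle\phi_i(z),\theta-\vartheta_t^-\rangle|>\kappa\,\|\phi_i(z)\|_{\Lambda_t^{-1}}.\tag{7}$$

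Let $\chi_t=1$ if some simulated point $z_h(\mathbf a)$ of $\vartheta_t^-$ is bad, and $\chi_t=0$ otherwise.

- If $\chi_t=1$, let $\vartheta_t^\circ$ be the child (3) for the first violation of (7), taken with the sign of the inner product.
- If $\chi_t=0$, let $\vartheta_t^\circ$ be the parent.

Then $\vartheta_{t+1}^-$ is the image of $\vartheta_t^\circ$ under (4). We track the potential

$$U_t=\log(\text{weight of }\vartheta_t^-)-\rho\,\|\vartheta_t^--\theta\|^2_{\Lambda_t}.$$

It satisfies $U_1\ge-\rho B^2$ and $U_{T+1}\le0$.

We abbreviate the three relevant values by

$$J_t^\star=V_1^\star(s_{t,1}),\qquad J_t^\circ=V_1^{\vartheta_t^\circ}(s_{t,1}),\qquad \bar J_t=\mathbb E_{\vartheta\sim\nu_t}V_1^\vartheta(s_{t,1}).$$

The bias and variance of the ensemble on the observed trajectory are

$$b_t=X_t^*(\theta-\bar\vartheta_t),\qquad v_t=\mathbb E_{\vartheta\sim\nu_t}\|c_t(\vartheta)\|^2.$$

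Expanding the square shows that step 3 multiplies the weight of $\vartheta$ by $e^{u_t(\vartheta)}/Z_t$, where

$$u_t(\vartheta)=\lambda V_1^\vartheta(s_{t,1})+\alpha\langle c_t(\vartheta),\Omega_t+b_t\rangle-\frac\alpha2\|c_t(\vartheta)\|^2,\qquad Z_t=\mathbb E_{\nu_t}e^{u_t}.$$

**Lemma 4 (Branching pays for lost optimism).** *Step 1 increases the potential, in expectation, by at least $\lambda\,\mathbb E[J_t^\star-J_t^\circ]-1/T$.*

*Proof.* If $\chi_t=0$, the potential changes by $\log\frac T{T+1}\ge-1/T$.

If $\chi_t=1$, the log-weight drops by $L-1$. In the $\Lambda_t$ inner product, the displacement in (3) has norm $\kappa$. By (7), its inner product with $\theta-\vartheta_t^-$ exceeds $\kappa^2$. So the squared distance to $\theta$ drops by at least $\kappa^2$, and projecting cannot increase it. Since $\rho\kappa^2=L$, the potential rises by at least one.

The increase is therefore at least $\chi_t-1/T$. As $2\lambda H\le1$, it suffices to prove

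$$\mathbb E[J_t^\star-J_t^\circ]\le2H\,\mathbb E\chi_t.\tag{8}$$

Condition on everything before $\tilde\omega$ is drawn. Write $\vartheta=\vartheta_t^-$ and $\delta_h=(V_h^\star-V_h^\vartheta)_+$. At a state $s$, let $a=\pi_h^\star(s)$ and $z=(s,a,\bar\pi_h^\vartheta(s,a))$. Then

$$V_h^\star(s)\le Q_h^\star(z),\qquad V_h^\vartheta(s)\ge Q_h^\vartheta(z).$$

If $z$ is not bad, then $\|\Phi(z)^*(\theta-\vartheta)\|\le\kappa\sigma_t(z)$, and (5) gives

$$Q_h^\star(z)\le\min\{H,\ r(z)+G\kappa\sigma_t(z)+P_\vartheta V_{h+1}^\star(z)\}.$$

Comparing with (2) yields $\delta_h(s)\le P_\vartheta\delta_{h+1}(z)$. If $z$ is bad, we use $\delta_h(s)\le H$.

By induction, $\delta_1(s_{t,1})$ is at most $H$ times the probability that $(\pi^\star,\bar\pi^\vartheta)$ visits a bad point in model $\vartheta$. When driven by $\tilde\omega$, this trajectory is one of the $A^H$ simulated ones. Hence $\mathbb E\delta_1(s_{t,1})\le H\,\mathbb E\chi_t$. Finally, $J_t^\star-J_t^\circ\le\delta_1(s_{t,1})+H\chi_t$, which proves (8). ∎

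**Lemma 5 (Normalization).** $\ \mathbb E_t\log Z_t\le\lambda\bar J_t-\frac\alpha4\mathbb E_tv_t+6\lambda^2H^2$.

*Proof.* Write $c=c_t(\vartheta)$ and split $u_t=u'+u''$, where

$$u'=\alpha\langle c,\Omega_t\rangle-\alpha^2\|c\|^2,\qquad u''=\lambda V_1^\vartheta(s_{t,1})+\alpha\langle c,b_t\rangle-\Big(\frac\alpha2-\alpha^2\Big)\|c\|^2.$$

By Cauchy–Schwarz,

$$\log Z_t\le\tfrac12\log\mathbb E_{\nu_t}e^{2u'}+\tfrac12\log\mathbb E_{\nu_t}e^{2u''}.$$

The first term has nonpositive expectation, by Jensen's inequality and Lemma 3 with $x=2\alpha(\vartheta-\bar\vartheta_t)$.

For the second term, let $M=4B^2H$. Then $\|c\|^2\le M$, $\|b_t\|^2\le M$ and $\alpha M=1/32$, so $2u''\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, the term is at most $\mathbb E_{\nu_t}[u''+2(u'')^2]$. Moreover,

$$(u'')^2\le3\lambda^2H^2+\tfrac{15}4\alpha^2M\|c\|^2,\qquad \mathbb E_{\nu_t}c=0.$$

The second term is therefore at most

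$$\lambda\bar J_t-\Big(\frac\alpha2-\alpha^2-\frac{15}2\alpha^2M\Big)v_t+6\lambda^2H^2.$$

The expression in parentheses is at least $\alpha/2-8\alpha^2M=\alpha/4$. ∎

**Lemma 6 (Misspecification cancels).** *Let $e=\vartheta_t^\circ-\theta$ and $e^+=\vartheta_{t+1}^--\theta$. Then*

$$\mathbb E_t\Big[u_t(\vartheta_t^\circ)-\rho\big(\|e^+\|^2_{\Lambda_{t+1}}-\|e\|^2_{\Lambda_t}\big)\Big]\ge\lambda J_t^\circ+\mathbb E_t\Big[\frac\rho4\|b_t\|^2-6\rho\tau_t\Big].$$

*Proof.* Put $g=X_t^*e$ and $c=c_t(\vartheta_t^\circ)$, so that $b_t=c-g$. By Lemma 3,

$$\mathbb E_tu_t(\vartheta_t^\circ)=\lambda J_t^\circ+\mathbb E_t\Big[\frac\alpha2\|c\|^2-\alpha\langle g,c\rangle\Big].\tag{9}$$

The last term is the cost of misspecification.

Let $C=X_t^*\Lambda_t^{-1}X_t$ and $\xi=\Omega_t-g-\eta c$. By (1) and (6), $\|C\|\le1/(24\eta)\le1/24$. Before projection, (4) changes the error to $e+\Lambda_t^{-1}X_t\xi$. Therefore

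$$\|e^+\|^2_{\Lambda_{t+1}}-\|e\|^2_{\Lambda_t}\le2\langle g,\xi\rangle+\xi^\top C\xi+\|g+C\xi\|^2.$$

We bound the quadratic terms by

$$\|g+C\xi\|^2\le\tfrac54\|g\|^2+5\|C\xi\|^2\le\tfrac54\|g\|^2+\xi^\top C\xi,$$

$$2\xi^\top C\xi\le6\,\Omega_t^\top C\Omega_t+\tfrac14\|g\|^2+\tfrac\eta4\|c\|^2.$$

Taking expectations with Lemma 3 gives

$$\mathbb E_t\big[\|e^+\|^2_{\Lambda_{t+1}}-\|e\|^2_{\Lambda_t}\big]\le\mathbb E_t\Big[-\frac12\|g\|^2-2\eta\langle g,c\rangle+\frac\eta4\|c\|^2+6\tau_t\Big].\tag{10}$$

Subtract $\rho$ times (10) from (9). Because $2\eta\rho=\alpha$, the terms in $\langle g,c\rangle$ cancel. The remaining quadratic terms satisfy

$$\frac{3\alpha}8\|c\|^2+\frac\rho2\|g\|^2\ge\frac\rho2\big(\|c\|^2+\|g\|^2\big)\ge\frac\rho4\|b_t\|^2.\qquad∎$$

**Proof of Theorem 1.** Let $\mathsf V=\sum_t\mathbb Ev_t$ and $\mathsf B=\sum_t\mathbb E\|b_t\|^2$.

Lemmas 4–6 together account for the whole change $U_{t+1}-U_t$. Sum them over $t$. By (6), and since $\rho B^2+1+12\rho\gamma\le13\rho\Gamma$,

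$$\sum_t\mathbb E[J_t^\star-\bar J_t]\le\frac{13\rho\Gamma}\lambda+6\lambda H^2T-\frac\alpha{4\lambda}\mathsf V-\frac\rho{4\lambda}\mathsf B.\tag{11}$$

It remains to compare $\bar J_t=\mathbb E_tV_1^{\vartheta_t}(s_{t,1})$ with the reward actually collected. Whatever the adversary plays, $V_h^{\vartheta_t}(s_{t,h})\le Q_h^{\vartheta_t}(z_{t,h})$. Telescoping over $h$ and using (2) and (5),

$$\bar J_t-\mathbb E_t\sum_hr(z_{t,h})\le\mathbb E_t\sum_h\min\Big\{H,\ G\kappa\sigma_t(z_{t,h})+G\|\Phi(z_{t,h})^*(\vartheta_t-\theta)\|\Big\}.$$

Fix a summand and write $w=w_{t,h}$, $\sigma=\sigma_t(z_{t,h})$ and $W=w\Phi(z_{t,h})$. Either $w=1$ or $w\sigma=\epsilon$. In both cases the summand is at most

$$\frac{Hw^2\sigma^2}{\epsilon^2}+G\kappa w\sigma+G\|W^*(\bar\vartheta_t-\theta)\|+G\|W^*(\vartheta_t-\bar\vartheta_t)\|.$$

Sum over $t$ and $h$ and take expectations. By (6) and Cauchy–Schwarz, the first three terms contribute at most

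$$48\eta H^2\gamma,\qquad G\kappa\sqrt{2N\gamma},\qquad G\sqrt{N\mathsf B}.$$

For the fourth, apply Lemma 2 under $\mathbb E_t$, with $h$ uniformly random and $x=\vartheta_t-\bar\vartheta_t$. The second moment appearing there equals $\mathbb E_tv_t/H$. By concavity of the square root, the total is at most $G\sqrt{2\gamma N(4B^2+\mathsf V)}$.

Now add (11). Its negative terms absorb $\mathsf V$ and $\mathsf B$, because

$$G\sqrt{2\gamma N\mathsf V}-\frac\alpha{4\lambda}\mathsf V\le\frac{2\lambda G^2N\gamma}\alpha,\qquad G\sqrt{N\mathsf B}-\frac\rho{4\lambda}\mathsf B\le\frac{\lambda G^2N}\rho\le\lambda G^2N\Gamma.$$

Using $H^2T\le G^2N$ and $\Gamma+6\le\Gamma/\alpha$, we obtain

$$R_T\le\frac{13\rho\Gamma}\lambda+\frac{3\lambda G^2N\Gamma}\alpha+G(\kappa+2B)\sqrt{2N\gamma}+48\eta H^2\gamma.$$

Let $\Xi=G\sqrt N\,\Gamma^{3/4}D^{1/4}$. The first two terms sum to $16\Xi$. The third is at most $3\Xi$, since $2B\le\kappa$. As $R_T\le N$ always holds, the last term may be replaced by

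$$\min\{N,\,48\eta H^2\gamma\}\le\sqrt{24NH^2\,\Gamma^{3/2}D^{-1/2}}\le\Xi.$$

Thus $R_T\le20\,\Xi$. ∎

## C. Proofs of Theorem 2 and Corollary 1

**The system.** Let $\mathcal A=[K]^m$, and give the adversary a single action. An initial state is a *menu* $(x_a)_{a\in\mathcal A}$ of vectors in the unit ball of $\mathbb R^d$. Action $a$ earns no reward and produces $y=\langle x_a,\theta\rangle+\omega$, which becomes the second state. At the second step the feature is zero and the reward is $\mathbf 1\{y>0\}$. So action $a$ has value $F(\langle x_a,\theta\rangle)$, where $F$ is the standard normal distribution function.

We draw $\theta\sim\mathcal N(0,(d/T)I)$ and restrict to the unit ball at the end. By conditioning on the agent's random seed and on the uninformative second-step noise, we may assume the agent is deterministic.

Set $c_0=10^{-5}$ and

$$J=\Big\lfloor\frac{c_0d}{m\sqrt K}\Big\rfloor,\qquad n=\Big\lfloor\frac TJ\Big\rfloor,\qquad \beta=\frac1{2J},\qquad \Delta=\frac12\sqrt{\frac Kn},\qquad \zeta^2=\frac{32Jm^2\Delta^2}d.$$

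The hypotheses give $J\ge1$, $T\le2nJ$, $m\Delta\le1$ and

$$n\zeta^2=\frac{8Jm^2K}d\le\frac d{32J}.\tag{12}$$

There are $J$ phases of $n$ episodes, each with one menu. Leftover episodes use the zero menu.

**The adversary.** The adversary keeps a *record* that contains everything the agent has seen. We maintain the invariant that, given the record at the start of a phase, $\theta\sim\mathcal N(\mu,\Lambda^{-1})$. Initially $\mu=0$ and $\Lambda=(T/d)I$.

This law can be written as

$$\theta=\mu+\sum_{j=1}^mu_{j,a^\star_j}+u',\tag{13}$$

with the following independent components:

- $a^\star$ is uniform on $[K]^m$;
- $u_{j,k}\sim\mathcal N(0,\frac\beta m\Lambda^{-1})$ for $j\le m$ and $k\le K$;
- $u'\sim\mathcal N(0,(1-\beta)\Lambda^{-1})$.

The adversary, who knows $\theta$, samples these variables from their conditional law given $\theta$. Given only the record, they have the independent laws just listed.

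At least $d/2$ eigenvalues of $\Lambda$ are at most $2\,\mathrm{tr}\Lambda/d$. Let $E$ consist of the vectors in the span of the corresponding eigenvectors that are orthogonal to $\mu$. Then $\dim E\ge d/4$.

Equip $E$ with the norm $\|\cdot\|_{\Lambda^{-1}}$. In an orthonormal basis, the map $x\mapsto(\langle x,u_{j,k}\rangle)_{j,k}$ is $\sqrt{\beta/m}$ times a standard Gaussian $mK\times\dim E$ matrix.

For $k\le k'$, a standard Gaussian $k\times k'$ matrix has least singular value at least $\sqrt{k'}-\sqrt k-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $s=\sqrt d/8$. With probability at least $1/2$, our Gaussian matrix has least singular value at least $\sqrt d/4$. Call such a phase *active*.

In an active phase, let $x_a\in E$ be the minimum-norm solution of

$$\langle x_a,u_{j,k}\rangle=\Delta\,\mathbf 1\{a_j=k\}\qquad\text{for all }j,k.$$

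The right-hand side has squared norm $m\Delta^2$, so

$$\|x_a\|^2_{\Lambda^{-1}}\le\zeta^2,\qquad \|x_a\|^2\le\frac{2\,\mathrm{tr}\Lambda}d\,\zeta^2.\tag{14}$$

An inactive phase uses the zero menu and contributes zero regret.

After the phase, add $a^\star$, all the $u_{j,k}$, and the agent's actions and observations to the record. By (13) and Gaussian conjugacy, the invariant holds with the new precision

$$\Lambda'=\frac{\Lambda}{1-\beta}+\sum_{t\text{ in the phase}}x_{a_t}x_{a_t}^\top.$$

By (12) and (14), $\mathrm{tr}\Lambda'\le(1+2/J)\,\mathrm{tr}\Lambda$. Hence $\mathrm{tr}\Lambda\le e^2T\le8T$ throughout. It follows that

$$\|x_a\|^2\le\frac{16T\zeta^2}d\le\frac{32Jn\zeta^2}d\le1,$$

so every menu is admissible.

**Regret in an active phase.** Condition on the record at the start of the phase and on the $u_{j,k}$. Then

$$\langle x_a,\theta\rangle=\Delta\,\#\{j:a_j=a_j^\star\}+\xi_a,\qquad \xi_a=\langle x_a,u'\rangle.$$

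Each $\xi_a$ is a centered Gaussian with variance at most $\zeta^2$. Since $\log K\le\sqrt K$,

$$\mathbb E\max_a|\xi_a|\le2\zeta\sqrt{m\log K}\le\sqrt{128c_0}\;m\Delta.\tag{15}$$

Now condition also on $u'$, which leaves $a^\star$ uniform. We apply the change-of-measure argument of Auer et al. (2002) to each coordinate $j$, with the other coordinates of $a^\star$ fixed.

Let $\mathbb P_k$ be the law of the phase when $a_j^\star=k$. Let $\mathbb P_0$ be its law when the contribution of coordinate $j$ is removed from all the means. Let $n_k$ count the episodes with $a_j=k$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\frac{\Delta^2}2\mathbb E_0n_k$. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_k\mathbb E_kn_k\le\frac nK+\frac{n\Delta}2\sqrt{\frac nK}\le\frac{3n}4.$$

So the agent misses at least $mn/4$ coordinates of $a^\star$ during the phase, in expectation.

We have $F'\le0.4$ everywhere and $F'\ge0.24$ on $[0,1]$. Comparing with the action $a^\star$ and using (15), the expected regret of the phase is at least

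$$0.24\,\Delta\cdot\frac{mn}4-0.8\,n\sqrt{128c_0}\;m\Delta\ge0.03\,nm\Delta.$$

**Summing over phases.** We have $nJ\ge T/2$ and $J\ge c_0d/(2m\sqrt K)$. The regret averaged over the prior is therefore at least

$$\frac J2\cdot0.03\,nm\Delta\ge1.1\cdot10^{-5}K^{1/4}\sqrt{mdT}.$$

A Chernoff bound gives $\mathbb P(\|\theta\|>1)\le2^{d/2}e^{-T/(4d)}\le e^{-T/(8d)}$. So parameters outside $\Theta$ contribute at most $Te^{-T/(8d)}\le1$. Since $10^{-6}\sqrt{dT}\ge1$, some $\theta\in\Theta$ has the claimed regret. ∎

**Proof of Corollary 1.** Both upper bounds follow from Theorem 1 with $\gamma\le d\log(1+N)$.

For the first lower bound, take

$$m=\min\{\lfloor\log A/\log d\rfloor,\ \lfloor c_0d/2\rfloor\},\qquad K=\lfloor c_0d/m\rfloor.$$

Then $K^m\le A$, and Theorem 2 gives $\Omega(m^{1/4}d^{3/4}\sqrt T)$. Pad the system with duplicate actions and idle steps.

For the second, take $m=1$ and let $K$ be the largest power of two not exceeding $c_0d$. The agent spells out its choice in $\log_2K$ binary steps, while $\Psi$ stores the menu and the bits. The feature is $x_a$ at the last of these steps and zero at all others. This is the same learning problem, and it fits within $H$ steps. ∎

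## D. Proofs from Section 5

**Proof of Corollary 2.** Let $L_f$ and $L_r$ be the Lipschitz constants. By Assumption 1, $Q_h^\star$ is $(L_r+GL_f)$-Lipschitz in $a$. By backward induction, restricting the agent to an $\varepsilon$-net lowers the robust value by at most $H(L_r+GL_f)\varepsilon$.

Take $\varepsilon=1/(N(1+L_r+GL_f))$. This adds at most one to the regret and gives $\log A=\tilde O(q)$. Now apply Theorem 1. ∎

**Proof of Corollary 3.** Let $\pi^\vartheta$ and $\bar\pi^\vartheta$ be optimal mixed strategies in (2). In step 1, also draw one uniform variable per step and use it to sample the simulated adversary.

In Lemma 4, we now have $V_h^\star(s)-V_h^\vartheta(s)\le\mathbb E[Q_h^\star(z)-Q_h^\vartheta(z)]$ for independent $a\sim\pi^\star_h(s)$ and $\bar a\sim\bar\pi_h^\vartheta(s)$. Every realization of the resulting trajectory is still among the simulated ones, so (8) holds.

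In the proof of Theorem 1, the inequality $V_h^{\vartheta_t}(s_{t,h})\le Q_h^{\vartheta_t}(z_{t,h})$ holds in expectation over the agent's action. That is all the telescoping step needs. ∎

**Proof of Corollary 4.** For a member $\vartheta$, define the features

$$\phi_h^\vartheta(z)=\frac1H\sum_{s'}\varphi(s'\mid z)V_{h+1}^\vartheta(s').$$

Make three changes to the algorithm.

1. Let $Q_h^\vartheta$ be $r+H\langle\phi_h^\vartheta,\vartheta\rangle+H\kappa\|\phi_h^\vartheta\|_{\Lambda_t^{-1}}$, clipped to $[0,H]$.
2. In (3), branch on $\phi_h^\vartheta(z)$ for all $h$ and $z$, and set $L=1+\log(2H|\mathcal Z|(T+1))$.
3. At step $h$ of episode $t$, use the feature $\phi_h^{\vartheta_t}(z_{t,h})$ in place of $\Phi(z_{t,h})$, also when computing $\sigma_t$ and $w_{t,h}$. Use the response $V_{h+1}^{\vartheta_t}(s_{t,h+1})/H$.

The features lie in the unit ball and are determined before the responses. Each response lies in $[0,1]$, and its conditional mean is the inner product of its feature with $\theta$. Lemmas 1–3, 5 and 6 therefore hold with $\gamma=d\log(1+N)$.

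If $\chi_t=0$, no feature of $\vartheta=\vartheta_t^-$ satisfies (7). Then $Q_h^\vartheta\ge\min\{H,\,r+P_\theta V_{h+1}^\vartheta\}$, and backward induction gives $V_1^\vartheta\ge V_1^\star$. This proves (8), and hence Lemma 4.

The rest of the proof of Theorem 1 is unchanged, with $G=H$. ∎
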